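# A short proof of asymptotic normality for local likelihood estimators of Kullback–Leibler divergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Lee and Park (2006) stated limit theorems for a plug-in and a leave-one-out estimator of the Kullback–Leibler divergence between a density and a $p$-parameter exponential family. We derive both limits from one deterministic lemma and second moment bounds. The density is smooth and positive on a compact support, and the estimators are assumed to exist in a compact set on which the local fit is identifiable and nondegenerate. The bandwidth need only satisfy $h\to0$ and $nh^2\to\infty$. We recover both published biases and the published leave-one-out variance. The plug-in estimator has that same variance. This agrees with the published value for $p\le2$ and a symmetric probability kernel. In general the published value needs correction, as an example with $p=4$ shows.

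**Keywords** Local likelihood · Kullback–Leibler divergence · Equivalent kernel · Asymptotic linearity

## 1 Introduction

A local likelihood density estimator fits a parametric model separately around each point. It moves from a parametric fit to a nonparametric one as the bandwidth decreases; see Copas (1995), Hjort and Jones (1996), Loader (1996) and Eguchi and Copas (1998). How much one should smooth depends on how well the model describes the true density $g$. This led Lee and Park (2006) to estimate the minimum, over the model, of

$$D(g,f)=\int g\log(g/f).\tag{1}$$

They proposed two estimators and stated a normal limit for each, in their Theorems 2.1 and 2.2.

Their proof, the only one known to us, expands the local parameter estimate about a bandwidth-dependent target, and then expands that target about its limit. It draws on three earlier arguments: a uniform stochastic expansion from Park et al. (2002), a covariance calculation from the same paper, and a bias expansion from Eguchi et al. (2003).

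In this paper we show that none of these is needed. Once its weights are fixed, the local likelihood equation is linear in the fitted density. After a change of basis the weights are monomials up to an error $O(h)$, whatever the value of the parameter. One Taylor expansion in the space variable therefore gives the bias and the random error together. The random part of the remainder is $h$ times a kernel fluctuation of size $(nh)^{-1/2}$, so it is negligible on the scale $n^{-1/2}$ even before integration. The proof of the limit theorems uses no expansion of the local parameter, no uniform convergence rate and no covariance calculation for the density estimator.

The closest earlier argument is that of Hjort and Jones (1996, Sect. 4). They expand the population equation in the space variable to find the bias, and reduce the weights to monomials in a sandwich formula to find the variance. This leads them to the equivalent kernels of local polynomial regression (Fan and Gijbels 1996). We apply their two devices directly to the sample equation at its random root. The remaining steps are familiar. For linearization of entropy estimators, see Joe (1989), Hall and Morton (1993) and Kandasamy et al. (2014). For replacing an integrated kernel estimator by a sample mean, see Bickel and Ritov (2003). We follow Lee and Park in separating the parametric and nonparametric terms, and in using the projection of Hoeffding (1948) for the second estimator.

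Two points in the original statements need repair. The variance in their Theorem 2.1 contains a kernel factor that should equal one. Also, for $p\ge2$ their uniqueness condition (C3) cannot hold literally at an interior parameter value, and we replace it by the local identifiability that their argument uses.

Section 2 defines the estimators and derives the theorems. Section 3 gives an example in which the published variance fails. The Appendix contains the assumptions, the supporting proofs and a comparison with the original conditions.

## 2 Estimation of Kullback–Leibler divergence

Let $X_1,\dots,X_n$ be independent with law $P$ and density $g$, supported on a compact set $\mathcal X\subset\mathbb R$. Integrals in $x$ or $z$ are over $\mathcal X$, and $Q\varphi$ means $\int\varphi\,dQ$. The model is

$$f(z,\theta)=\mu(z)\exp\{t(z)^T\theta-\psi(\theta)\},\qquad\theta\in\Omega\subset\mathbb R^p,\tag{2}$$

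with laws $P_\theta$ and score $u(z,\theta)=t(z)-\psi'(\theta)$. The best parametric approximation $\theta^G$ solves $\psi'(\theta)=Pt$. Put

$$L=\log\{g/f(\cdot,\theta^G)\},\qquad D=PL,\qquad\sigma^2=\operatorname{var}L(X_1).$$

The quantity to be estimated is $D$.

### 2.1 Definition of estimators

Fix a kernel $K$ and a bandwidth $h$. Let $\xi(y,\kappa)=\beta(\kappa)+\gamma(\kappa)y/\kappa$ with $\beta+\gamma=1$, which is the requirement that $\xi$ have mean one under the model. For a probability measure $Q$ on $\mathcal X$, the estimating function of Eguchi and Copas (1998) is

$$\ell(Q;x,\theta)=Q\{u(\cdot,\theta)k\}-Q\{\xi(k,\kappa)\}\,P_\theta\{u(\cdot,\theta)k\},\tag{3}$$

where $k(z)=K\{(z-x)/h\}$ and $\kappa=P_\theta k$.

Let $P_n$ be the empirical measure. Let $\hat\theta^L_n(x)$ solve $\ell(P_n;x,\theta)=0$, put $\hat g_n(x)=f(x,\hat\theta_n^L(x))$, and let $\hat\theta^G_n$ solve $\psi'(\theta)=P_nt$. A subscript $-i$ indicates that $X_i$ has been deleted. The two estimators are

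$$\hat D_{1n}=\int\hat g_n(x)\log\frac{\hat g_n(x)}{f(x,\hat\theta^G_n)}\,dx,\qquad
\hat D_{2n}=\frac1n\sum_{i=1}^n\log\frac{\hat g_{n,-i}(X_i)}{f(X_i,\hat\theta^G_{n,-i})}.\tag{4}$$

### 2.2 Theoretical properties

Write $r(z,\theta)=g(z)-f(z,\theta)$. With derivatives taken in the space variable, define the Taylor coefficients

$$U(x,\theta)=\Big(u(x,\theta),\,t'(x),\dots,\frac{t^{(p-1)}(x)}{(p-1)!}\Big),\qquad
J(x,\theta)=\Big(\frac{r^{(j)}(x,\theta)}{j!}\Big)_{j=0}^{p-1},\qquad
B(x,\theta)=\frac{r^{(p)}(x,\theta)}{p!}.$$

Thus $U$ is a $p\times p$ matrix and $J$ is a column vector. Under assumptions (A1)–(A4) of the Appendix, the roots lie in a compact set $\Theta\subset\mathcal X\times\Omega$ on which $U$ is invertible and $J(x,\cdot)$ has a single zero $\theta_0^L(x)$.

Let $q(v)=(1,v,\dots,v^{p-1})^T$, $e_0=q(0)$, $N=\int qq^TK\,dv$ and $\eta=\int v^pqK\,dv$. The bias constants of Lee and Park are

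$$c_1=\int(1+L)\,b,\qquad c_2=\int b,$$

where $b(x)=e_0^TN^{-1}\eta\,\mathcal B_p(x)$ and $\mathcal B_p(x)=B(x,\theta_0^L(x))$.

For a given $x$ we abbreviate $v=(z-x)/h$, $q=q(v)$ and $K_h=h^{-1}K(v)$, all regarded as functions of $z$. To include boundary points, put

$$N_h(x)=\int qq^TK_h\,dz,\qquad\eta_h(x)=\int v^pqK_h\,dz,$$

$$W_h(x,z)=e_0^TN_h(x)^{-1}qK_h,\qquad b_h(x)=e_0^TN_h(x)^{-1}\eta_h(x)\,\mathcal B_p(x).$$

Finally, let $H=\operatorname{diag}(1,h,\dots,h^{p-1})$ and

$$\rho(z)=h^{-p}\Big\{t(z)-\sum_{j<p}t^{(j)}(x)(z-x)^j/j!\Big\},$$

$$\nu_Q(x)=(Q-P)W_h(x,\cdot),\qquad R_Q(x)=|(Q-P)(qK_h)|+|(Q-P)(\rho K_h)|.$$

Neither $\nu_Q$ nor $R_Q$ involves $\theta$. The argument rests on the following deterministic fact.

**Lemma 2.1** *Assume (A1)–(A3) and let $\varepsilon>0$. There are constants $C$ and $C_\varepsilon$ such that, for all sufficiently small $h$, every probability measure $Q$ on $\mathcal X$ and every $(x,\theta)\in\Theta$ with $\ell(Q;x,\theta)=0$,*

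$$|f(x,\theta)-g(x)|\le|HJ(x,\theta)|\le C\{R_Q(x)+h^p\},\tag{5}$$

$$|f(x,\theta)-g(x)-\nu_Q(x)-h^pb_h(x)|\le\varepsilon h^p+C_\varepsilon hR_Q(x).\tag{6}$$

Suppose now that $h\to0$ and $nh^2\to\infty$. Put $a_n=h^p+n^{-1/2}$, $\Delta=\hat g_n-g$ and $\nu=\nu_{P_n}$. In the Appendix we prove the lemma and the three relations

$$\int\Delta^2+\int|\Delta-\nu-h^pb|=o_p(a_n),\tag{7}$$

$$\int\varphi\,\nu=(P_n-P)\varphi+o_p(n^{-1/2})\quad\text{for each bounded measurable }\varphi,\tag{8}$$

$$\hat D_{1n}=\int\hat g_nL+\int\hat g_n\log(\hat g_n/g)+o_p(n^{-1/2}).\tag{9}$$

By compactness, $g$ and $\hat g_n$ are bounded above and away from zero on $\mathcal X$. Hence $\hat g_n\log(\hat g_n/g)=\Delta+O(\Delta^2)$, and (7) and (9) give

$$\hat D_{1n}=D+\int(1+L)(\nu+h^pb)+o_p(a_n).$$

Taking $\varphi=1+L$ in (8) and applying the central limit theorem yields the first result.

**Theorem 2.1** *Assume (A1)–(A4), $h\to0$ and $nh^2\to\infty$. Then $\hat D_{1n}=P_nL+c_1h^p+o_p(h^p+n^{-1/2})$. Consequently*

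$$\sqrt n\,\{\hat D_{1n}-D-c_1h^p+o_p(h^p)\}\ \xrightarrow{d}\ N(0,\sigma^2).$$

For the second estimator put $\Delta_i=\hat g_{n,-i}(X_i)-g(X_i)$ and $\nu_i=\nu_{P_{n,-i}}(X_i)$. The counterparts of (7)–(9), also proved in the Appendix, are

$$\frac1n\sum_i\Delta_i^2+\frac1n\sum_i|\Delta_i-\nu_i-h^pb(X_i)|=o_p(a_n),\tag{10}$$

$$\frac1n\sum_i\frac{\nu_i}{g(X_i)}=o_p(n^{-1/2}),\tag{11}$$

$$\hat D_{2n}=P_nL+\frac1n\sum_i\log\Big\{1+\frac{\Delta_i}{g(X_i)}\Big\}+o_p(n^{-1/2}).\tag{12}$$

The logarithm in (12) equals $\Delta_i/g(X_i)+O(\Delta_i^2)$. By (10) and (11) its average is $h^pP_n(b/g)+o_p(a_n)$, and $P_n(b/g)\to c_2$ by the law of large numbers.

**Theorem 2.2** *Assume (A1)–(A4), $h\to0$ and $nh^2\to\infty$. Then $\hat D_{2n}=P_nL+c_2h^p+o_p(h^p+n^{-1/2})$. Consequently*

$$\sqrt n\,\{\hat D_{2n}-D-c_2h^p+o_p(h^p)\}\ \xrightarrow{d}\ N(0,\sigma^2).$$

Lee and Park impose the stronger condition $nh^2/(\log n)^2\to\infty$. The limit in Theorem 2.2 is theirs. In Theorem 2.1 they give the variance as

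$$\sigma_1^2=\sigma^2+(e_0^TN^{-1}e_0-1)\,P(L^2).$$

This equals $\sigma^2$ when $p\le2$ and $K$ is a symmetric probability density. Whenever the two differ, $\sigma^2$ is the correct value. Thus the leave-one-out estimator has no first-order advantage in variance.

*Remark 2.1* The extra factor appears to enter when Eq. (23) of Lee and Park is integrated. In their notation, the matrix $D_hU(x,y)^T\{U(y,y)^T\}^{-1}D_h^{-1}$ is treated there as the identity. For $x-y=wh$ it converges instead to the matrix that carries $q(v)^T$ to $q(v+w)^T$.

*Remark 2.2* Like Lee and Park, we take the existence of the estimators as given; this is (A4). Section A.6 verifies it for interior parameter values and a Lipschitz kernel when $nh^{2p-1}/\log n\to\infty$. We make no existence claim for smaller bandwidths.

## 3 An example

We exhibit a case in which (A1)–(A4) hold and the value $\sigma_1^2$ is wrong. Take $\mathcal X=[0,1]$, $p=4$ and $\xi\equiv1$. On $\mathcal X$ let

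$$\mu=1,\qquad t(z)=(z,z^2,z^3,z^4)^T,\qquad g(z)=1+\tau(2z-1),$$

with $\tau>0$ small. Let $K$ be a smooth symmetric probability density with compact support.

The matrix $U(x,\theta)$ is always invertible. Indeed, if $a^TU(x,\theta)=0$, the polynomial $a^Tu(z,\theta)$ is a multiple of $(z-x)^4$. It has mean zero under $P_\theta$, so it vanishes, and $a=0$.

By (15) below and the inverse function theorem, there is a closed ball $\Omega$ about $0$, not depending on $\tau$, on which every $J(x,\cdot)$ is injective. Both $J(x,0)$ and $Pt-\psi'(0)$ are $O(\tau)$. Hence, for small $\tau$, all the $\theta_0^L(x)$ and $\theta^G$ exist in the concentric ball of half the radius. So (A1)–(A3) hold with $\Theta=\mathcal X\times\Omega$.

Take $h=n^{-2/15}$. Then $nh^7/\log n\to\infty$, so (A4) holds by Sect. A.6. Since $\sqrt n\,h^4\to0$, Theorem 2.1 gives $\sqrt n(\hat D_{1n}-D)\to N(0,\sigma^2)$ in distribution. On the other hand, with $\zeta_j=\int v^jK\,dv$,

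$$\sigma_1^2-\sigma^2=\frac{\zeta_2^2}{\zeta_4-\zeta_2^2}\,P(L^2).$$

This is positive because $\log g$ is not a polynomial.

## 4 Appendix

Sections A.2–A.4 complete the proofs of the theorems. Sections A.5 and A.6 concern only the scope of the assumptions.

### A.1 Assumptions

**(A1)** The sets $\mathcal X$ and $\Omega$ are compact, and $\theta^G\in\Omega$. The functions $g$ and $\mu$ are positive on $\mathcal X$ and zero elsewhere. On $\mathcal X$, the functions $g$, $\mu$ and $t$ agree with functions having $p$ continuous derivatives on $\mathbb R$. All derivatives refer to these extensions.

**(A2)** The function $\gamma$ is continuous near zero, with $\gamma(0)\ne1$. The kernel is bounded, nonnegative and compactly supported. For some $m>0$, $\int_{\mathcal X}K_h\,dz\ge m$ for all $x\in\mathcal X$ and all small $h$.

**(A3)** The set $\Theta\subset\mathcal X\times\Omega$ is compact and $U$ is invertible on it. For each $x\in\mathcal X$, exactly one $\theta$ with $(x,\theta)\in\Theta$ satisfies $J(x,\theta)=0$. It is denoted by $\theta_0^L(x)$.

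**(A4)** With probability tending to one, the roots used to define the estimator in (4) exist and are chosen measurably. The global roots lie in $\Omega$, and a local root $\theta$ at $x$ satisfies $(x,\theta)\in\Theta$.

The last part of (A2) holds, for example, if $\mathcal X$ is a finite union of nondegenerate intervals and $K$ has mass on both sides of zero. The roots in (A4) need not be unique. Statements about the estimators are made on the event in (A4).

### A.2 Proofs of (5) and (6)

All order terms in this section are uniform in $Q$ and in $(x,\theta)\in\Theta$. Note that $q$ and $\rho$ are $O(1)$ wherever $K_h\ne0$.

We first check that $N_h^{-1}=O(1)$. A nonzero polynomial has finitely many zeros, and the unit sphere is compact. So there is $\delta>0$ such that, for every unit vector $a$, the integral of $K$ over $\{v:|a^Tq(v)|<\delta\}$ is at most $m/2$. Then (A2) gives $a^TN_ha\ge m\delta^2/2$.

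Put $\bar u=P_\theta\{u(\cdot,\theta)k\}/\kappa$. Since $\beta=1-\gamma$, definition (3) rearranges to

$$h^{-1}\ell(Q;x,\theta)=(Q-P_\theta)\big[\{u(\cdot,\theta)-\gamma(\kappa)\bar u\}K_h\big].\tag{13}$$

Here $\kappa=O(h)$. Also $\bar u=u(x,\theta)+O(h)$, because $\bar u$ averages $u(z,\theta)$ over $|z-x|=O(h)$. Let $V$ be the matrix $U(x,\theta)$ with its first column replaced by

$$u(x,\theta)-\gamma(\kappa)\bar u=\{1-\gamma(0)\}u(x,\theta)+o(1).$$

Then $V^{-1}=O(1)$ by (A2) and (A3). By the definition of $\rho$,

$$u(z,\theta)-\gamma(\kappa)\bar u=VHq+h^p\rho=VH(q+hA\rho),$$

where $A=h^{p-1}H^{-1}V^{-1}=O(1)$ does not depend on $z$. Thus $\ell(Q;x,\theta)=0$ if and only if

$$G:=(Q-P_\theta)\{(q+hA\rho)K_h\}=0.$$

Now write $Q-P_\theta=(Q-P)+r(z,\theta)\,dz$ and $d=HJ(x,\theta)$. Where $K_h\neq0$, Taylor's theorem gives $r(z,\theta)=q^Td+h^pv^pB(x,\theta)+o(h^p)$. Therefore

$$G=(Q-P)(qK_h)+N_hd+h^pB(x,\theta)\eta_h+O(hR_Q+h|d|)+o(h^p).\tag{14}$$

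Suppose that $G=0$. Then $|d|\le C(R_Q+h^p)+Ch|d|$. For small $h$ this proves (5), since $e_0^Td=g(x)-f(x,\theta)$. Multiplying (14) by $e_0^TN_h^{-1}$ and using (5), we obtain

$$f(x,\theta)-g(x)=\nu_Q(x)+h^pe_0^TN_h^{-1}\eta_h\,B(x,\theta)+O(hR_Q)+o(h^p).$$

It remains to replace $B(x,\theta)$ by $\mathcal B_p(x)$. The graph of $\theta_0^L$ is the zero set of $J$ in $\Theta$. It is compact, so $\theta_0^L$ is continuous. Hence $B-\mathcal B_p$ is continuous on $\Theta$ and vanishes wherever $J$ does. On the compact set where $|B-\mathcal B_p|\ge\varepsilon$, the function $|J|$ is therefore bounded away from zero. It follows that

$$|B(x,\theta)-\mathcal B_p(x)|\le\varepsilon+C_\varepsilon|J(x,\theta)|\quad\text{on }\Theta.$$

Finally, $h^p|J|\le h|d|\le C(hR_Q+h^{p+1})$. After rescaling $\varepsilon$, this proves (6). ∎

### A.3 Proofs of (7), (8), (10) and (11)

By Lebesgue's density theorem, $N_h(x)\to N$ and $\eta_h(x)\to\eta$ for almost every $x\in\mathcal X$. Bounded convergence then gives $N_h^{-1}\to N^{-1}$ and $b_h\to b$ in $L^2(\mathcal X)$.

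*Proofs of (7) and (10).* The formula for the variance of a sample mean gives $\sup_xE R_{P_n}(x)^2\le C/(nh)$. Since $X_i$ is independent of $P_{n,-i}$, it follows that

$$\int R_{P_n}^2+\frac1n\sum_iR_{P_{n,-i}}(X_i)^2=O_p\{(nh)^{-1}\}.$$

By (5), the quadratic terms in (7) and (10) are $O_p\{(nh)^{-1}+h^{2p}\}$. This is $o_p(a_n)$ because $nh^2\to\infty$. By (6) and the Cauchy–Schwarz inequality, the other two terms, with $b_h$ in place of $b$, are at most

$$C\varepsilon h^p+C_\varepsilon\,O_p\{(h/n)^{1/2}\}.$$

As $\varepsilon$ is arbitrary, they are $o_p(a_n)$. Replacing $b_h$ by $b$ costs $o_p(h^p)$, since $\int|b_h-b|\to0$ and $g$ is bounded. ∎

*Proof of (8).* We have $\int\varphi\nu=(P_n-P)\varphi_h$, where $\varphi_h(z)=\int\varphi(x)W_h(x,z)\,dx$. By Chebyshev's inequality it suffices to show that $\varphi_h\to\varphi$ in $L^2(\mathcal X)$.

By Young's convolution inequality, replacing $N_h(x)^{-1}$ by $N^{-1}$ changes $\varphi_h$ by at most $C\|N_h^{-1}-N^{-1}\|_{L^2(\mathcal X)}=o(1)$ in that norm. What remains is the convolution of $\varphi1_{\mathcal X}$ with $h^{-1}K^*(\cdot/h)$, where $K^*(v)=e_0^TN^{-1}q(v)K(v)$. This is an approximate identity, because

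$$\int K^*\,dv=e_0^TN^{-1}Ne_0=1.$$

The convolution therefore converges to $\varphi1_{\mathcal X}$ in $L^2$. ∎

*Proof of (11).* Put

$$w(x,z)=\frac{W_h(x,z)-PW_h(x,\cdot)}{g(x)},\qquad\tilde w(x,z)=w(x,z)-Pw(\cdot,z).$$

Then

$$\frac1n\sum_i\frac{\nu_i}{g(X_i)}=\int\nu+\frac1{n(n-1)}\sum_{i\ne j}\tilde w(X_i,X_j).$$

The first term is $o_p(n^{-1/2})$ by (8) with $\varphi=1$. The function $\tilde w$ has mean zero in each argument, so summands with different index sets $\{i,j\}$ are uncorrelated. Also $E\tilde w(X_1,X_2)^2\le Ew(X_1,X_2)^2\le C/h$. The last term thus has second moment $O(n^{-2}h^{-1})=o(n^{-1})$. ∎

### A.4 Proofs of (9) and (12)

Since $t$ is bounded on $\mathcal X$, the function $\psi$ is smooth on $\mathbb R^p$, and $\psi''(\theta)$ is the covariance matrix of $t$ under $P_\theta$. This matrix is positive definite. Indeed, if $a^Tt$ is almost everywhere constant on $\mathcal X$, then $a^TU(x,\theta_0^L(x))=0$ at any density point $x$ of $\mathcal X$, so $a=0$.

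Thus $\psi$ is strongly convex on the convex hull of $\Omega$, and $|\theta-\theta'|\le C|\psi'(\theta)-\psi'(\theta')|$ there. Consequently

$$\delta_n:=\hat\theta_n^G-\theta^G=O_p(n^{-1/2}),\qquad\max_i|\hat\theta^G_{n,-i}-\hat\theta_n^G|\le C/n.$$

Uniformly in $x\in\mathcal X$, and for $\theta$ equal to $\hat\theta_n^G$ or any $\hat\theta^G_{n,-i}$, we therefore have

$$\log f(x,\theta)=\log f(x,\theta^G)+\delta_n^Tu(x,\theta^G)+O_p(n^{-1}).$$

Because $Pu(\cdot,\theta^G)=0$, we have $P_nu(\cdot,\theta^G)=o_p(1)$. By (7), we also have $\int u(\cdot,\theta^G)\hat g_n=\int u(\cdot,\theta^G)\Delta=o_p(1)$. So replacing the global estimates in (4) by $\theta^G$ changes each estimator by $o_p(n^{-1/2})$. This proves (9) and (12). ∎

### A.5 Relation to the original conditions

The labels (C1)–(C10) are those of Lee and Park (2006). Their (C3) and (C4) require $\ell(P;x,\cdot)$ to have a unique zero $\theta_h^L(x)$, and to converge uniformly to a continuous limit with a unique zero $\theta_0^L(x)$. Their (C7) makes $U(x,\theta_0^L(x))$ invertible.

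The limit is identically zero unless $\ell$ is divided by $h$, as in their Sect. 2.1, so we use that scaling. By (13),

$$h^{-1}\ell(P;x,\theta)=\Big(\int_{\mathcal X}K_h\,dz\Big)\big[\{1-\gamma(0)\}u(x,\theta)r(x,\theta)+o(1)\big].$$

*Assumptions (A1) and (A2).* Lee and Park determine $\theta_0^L(x)$ from $f(x,\theta)=g(x)$, which requires $\mu$ and $g$ to be positive on $\mathcal X$. The rest of (A1) is their compactness and smoothness conditions, with smoothness understood on $\mathcal X$.

The mass bound in (A2) follows from (C3) and (C4). If the mass tended to zero along a sequence $h_j\to0$, $x_j\to x$, the limit function would vanish at $x$ for every $\theta$. The other parts of (A2) are weaker than their conditions on $K$ and $\gamma$.

*The case $p=1$.* A zero of either $u(x,\cdot)$ or $r(x,\cdot)$ is a zero of the limit. So (C3) and (C7) give (A3) with $\Theta=\mathcal X\times\Omega$, and every root is covered.

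*The case $p\ge2$.* Near an interior point where $u\ne0$, the equation $r(x,\theta)=0$ defines a hypersurface. The uniqueness in (C3) then cannot hold literally. Its role in the original proof is to ensure that $\theta_h^L$ and the estimated roots approach a continuous function $\theta_0^L$ uniformly. We check that this property and (C7) imply our conditions, with

$$\Theta=\{(x,\theta)\in\mathcal X\times\Omega:|\theta-\theta_0^L(x)|\le s\}$$

and $s>0$ small.

The roots lie in $\Theta$ with probability tending to one, and $U$ is invertible there by continuity. The proof of (5) uses no other part of (A3). Taking $Q=P$ in (5) gives $J(x,\theta_h^L(x))=O(h)$, and hence $J(x,\theta_0^L(x))=0$. Leibniz's rule applied to $\partial f/\partial\theta=fu$ gives

$$\partial J/\partial\theta^T=-T\,U^T,\tag{15}$$

where $T$ is lower triangular with every diagonal entry equal to $f(x,\theta)>0$. By the inverse function theorem and compactness, $\theta_0^L(x)$ is the only zero of $J(x,\cdot)$ in $\Theta$ when $s$ is small. Thus (A3) holds, and our $\theta_0^L$ and $\mathcal B_p$ coincide with theirs.

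### A.6 Existence of the estimators

Assume (A1)–(A3). Suppose that $K$ is Lipschitz, that $\theta^G$ is interior to $\Omega$, and that for some $s>0$ the set $\Theta$ contains every $(x,\theta)\in\mathcal X\times\mathbb R^p$ with $|\theta-\theta_0^L(x)|\le s$. We show that (A4) holds if $h\to0$ and $nh^{2p-1}/\log n\to\infty$.

The global roots exist with probability tending to one. This is because $\psi'$ is an open map, while $P_nt$ and all the $P_{n,-i}t$ converge to $Pt$ uniformly in $i$.

The summands defining $R_{P_n}(x)$ are $O(h^{-1})$, have variance $O(h^{-1})$, and are Lipschitz in $x$ with a constant polynomial in $h^{-1}$. Bernstein's inequality on a grid of polynomially many points in $n$ gives

$$\sup_xR_{P_n}(x)=O_p\big[\{\log n/(nh)\}^{1/2}\big]=o_p(h^{p-1}).$$

Deleting one observation changes $R_{P_n}$ by $O\{(nh)^{-1}\}$, so the same bound holds simultaneously for all the $P_{n,-i}$.

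By (15) and compactness, there is $s'>0$ such that each $J(x,\cdot)$ has a continuous inverse on the closed ball of radius $s'$ about zero, with values within $s$ of $\theta_0^L(x)$. We may thus regard $\theta$, and hence $G$, as a continuous function of $d=HJ$ on the ball $|d|\le s'h^{p-1}$. On this ball (14) gives

$$|d-N_h^{-1}G|\le C(R_Q+h^p+h|d|)=o_p(h^{p-1}),$$

uniformly in $x$ and in $Q\in\{P_n,P_{n,-1},\dots,P_{n,-n}\}$. With probability tending to one, all the maps $d\mapsto d-N_h^{-1}G$ therefore send the ball into itself. Brouwer's theorem gives each a fixed point, which is a zero of $G$. Since $\ell$ is jointly continuous in $x$, $\theta$ and the data, the lexicographically least root in $\Theta$ is a measurable choice. ∎
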